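# The Price of Shared Dual Coefficients in Online Multi-kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi Kernel Learning (MKL) algorithms usually predict with one kernel machine on a combination of $F$ base kernels, so all kernels share the same coefficients on the past examples. The online algorithm OM-2 has this form. It makes $O(U^2\ln F)$ mistakes when a single kernel separates the data with margin $1/U$. In this work we show that sharing the coefficients forces this product. For $U\ge10$ and $F\ge U^4$, the optimal mistake bound of deterministic learners that add up $r$ such machines is

$$\Theta\Big(U^2+\frac{U^2\ln F}{\min\{r,U\}}\Big).$$

In this range OM-2 is therefore optimal, up to a constant, among deterministic learners that use one machine, even those that retrain after every example. The upper bound comes from a new algorithm that takes $U$ as input, and it extends to non-separable data.

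## 1. Introduction

A main attraction of MKL is that one can supply many candidate kernels and let the learner discard the useless ones. Jie et al. [7] gave an online guarantee of this kind. Their multiclass algorithm OM-2 makes $O(U^2\ln F)$ mistakes when one of $F$ kernels has a separator of norm $U$. A Perceptron that is told the right kernel makes $O(U^2)$ mistakes. They interpret the factor $\ln F$ as the cost of not being told.

The same product appears in other analyses of group-norm regularization [9] and in tight Rademacher bounds for learning kernels [4]. Cortes et al. [5] obtained the same Rademacher bound for ensembles of predictors with separate coefficients for each kernel. Later work improved the analysis of aggressive updates [13], but not this term. Yet the product is not an information-theoretic necessity. A weighted vote on the labels predicted by $F$ separate Perceptrons makes only $O(U^2+\ln F)$ mistakes [6, 8]. Such a vote is not a kernel machine, so it does not tell us whether a better MKL classifier exists.

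In this paper we answer that question through the matrix of dual coefficients, which has one row for each kernel. This matrix has rank one for OM-2 and for batch MKL. We prove that, for $U\ge10$ and $F\ge U^4$, every deterministic learner of rank $r$ can be forced to make $\Omega(U^2\ln F/\min\{r,U\})$ mistakes. For $r=1$, five-dimensional linear kernels suffice. We also give an algorithm with a matching bound at every rank. Thus $r$ sets of coefficients divide the cost of kernel selection by $r$, until $r$ reaches $U$. To our knowledge, neither the rank-one lower bound nor this trade-off was known.

Lower bounds for learners confined to the span of their examples go back to [10, 15]. They do not apply here, because an MKL learner leaves that span by reweighting the kernels. Our algorithm builds on the second-order Perceptron [3] and on sketched second-order learning [12]. As in MetaGrad [14], a negative quadratic term in the analysis of the base learners pays for aggregating them. The limiting term $U\ln F$ has the form familiar from Winnow [11].

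Section 2 defines the model. Sections 3 and 4 present the lower bound and the algorithm, and Section 5 concludes.

## 2. Preliminaries

We use the setting of [7]. Examples are pairs $(x_t,y_t)\in\mathbb X\times\{1,\dots,M\}$ with $M\ge2$. Unmarked norms are Euclidean or operator norms, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $|a|_+=\max\{a,0\}$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Multi-class classification.** There are $F$ feature maps $\psi^j$ with $\|\psi^j(x)\|\le1$. The vector $\phi^j(x,y)$ has $M$ blocks, with $\psi^j(x)$ in block $y$ and zeros elsewhere. The kernel of $\phi^j$ is $K^j$. A weight vector $\bar w=(w^1,\dots,w^F)$ predicts the label that maximizes

$$\bar w\cdot\bar\phi(x,y)=\sum_j w^j\cdot\phi^j(x,y).$$

Ties go to the smallest label.

**Loss function.** The loss is

$$\ell(\bar u,x,y)=\max_{y'\ne y}\big|1-\bar u\cdot(\bar\phi(x,y)-\bar\phi(x,y'))\big|_+ .$$

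We write $L=\sum_t\ell(\bar u,x_t,y_t)$ and $\|\bar u\|_{2,1}=\sum_j\|u^j\|$. A *single-kernel comparator* is a vector $\bar u$ with at most one nonzero $u^j$. A sequence is *$U$-separable* if some single-kernel comparator of norm at most $U$ has $L=0$.

### 2.1. Learners of rank $r$

A *learner of rank $r$* chooses, before seeing $x_t$, weights of the form

$$w_t^j=\sum_{i<t}\sum_{y}A_t(j;i,y)\,\phi^j(x_i,y),\qquad \operatorname{rank}A_t\le r. \tag{1}$$

The rows of $A_t$ are indexed by $j$ and its columns by $(i,y)$. Equivalently, the score is a sum of $r$ kernel machines on the past examples, each using its own linear combination $\sum_j\mu_jK^j$. Kernel weights and coefficients may have either sign.

Unless stated otherwise, learners are deterministic, and $A_t$ is an arbitrary measurable function of the past. There is no limit on time or memory.

### 2.2. OM-2 and batch MKL

OM-2 maintains a linear combination $\bar\theta$ of the vectors $\bar\phi(x_i,y)$ and takes each $w^j$ to be a multiple of $\theta^j$. It therefore has rank one. This remains true for any norm parameter, any step sizes, and any number of passes over past data. A minimizer of the batch MKL objective $\frac\lambda2\|\bar w\|_{2,p}^2+\sum_i\ell(\bar w,x_i,y_i)$ has the same form, by its optimality condition.

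For $F\ge3$, Corollary 1 of [7] states that OM-2 with $p=\frac{2\ln F}{2\ln F-1}$ makes at most

$$L+C_0+\sqrt{C_0L},\qquad C_0=4e\|\bar u\|_{2,1}^2\ln F, \tag{2}$$

mistakes, for every $\bar u$.

## 3. Lower Bound

The kernels in the construction are fixed and known to the learner. Let $\mathbb X$ be the product of $F$ unit balls of $\mathbb R^{2r+3}$, and let $\psi^j(x)=x^j$ be the $j$-th component.

**Theorem 1.** *There is an absolute constant $F_0$ with the following property. Let $M\ge2$, $r\ge1$, $U\ge10$ and $F\ge\max\{F_0,U^4\}$. For every deterministic learner of rank $r$ on these kernels, there is a $U$-separable sequence on which it makes at least*

$$T=\Big\lfloor\frac{\ln F}{96}\max\Big\{U,\ \frac{U^2}{720\,r}\Big\}\Big\rfloor$$

*mistakes.*

*Proof.* See Appendices A.1 and A.2. □

In the construction, the data of each kernel consist of a separating component, an equally large drift in a useless direction, and noise. A learner devoted to one kernel can combine its examples so that the drift cancels. An $r$-dimensional space of coefficient vectors can achieve this for only a few kernels at a time. Most weight vectors thus stay at a constant angle from the separator. The adversary can then cause a mistake by tilting the noise very slightly, which reveals only $O(r/U^2)$ nats about the useful kernel.

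For $r=1$ the theorem matches (2) with $L=0$. Determinism is needed: a learner that predicts with a secretly sampled single-kernel Perceptron can imitate the vote of [8] in expectation.

## 4. Algorithm

In this section we match Theorem 1 with Algorithm 1. Given $U$, $r$ and $\epsilon\in(0,1/2]$, set

$$k=\min\{r-1,\lfloor U\rfloor\},\quad n=\Big\lceil\frac{900U^2}{\epsilon^2}\Big\rceil,\quad\lambda=120n,\quad\kappa=\frac{k}{16\lambda},\quad\rho=e^{-k/40}.$$

If $k<40/\epsilon$ we simply run OM-2. Otherwise we work in phases of $n$ mistakes.

Each mistake gives kernel $j$ an update vector $z^j$. It is also assigned a sign vector $\sigma\in\{-1,1\}^k$, *common to all kernels*. Dropping the index $j$, each kernel maintains the following sums over the current phase:

$$\theta=\sum_i z_i,\qquad S=\sum_i z_i\sigma_i^\top,\qquad\Gamma=\sum_i z_iz_i^\top .$$

It computes

$$P=\min_{c\in\mathbb R^k}\big(\|\theta+Sc\|^2+\lambda\|c\|^2\big),\qquad v=\theta+Sc\ \text{ at the minimizer } c. \tag{3}$$

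The kernel stays *active* as long as

$$\text{(a) } P\le\lambda,\qquad\text{(b) }\|S\|_{\rm HS}^2\le10kn,\qquad\text{(c) }SS^\top\preceq25(nI+k\Gamma). \tag{4}$$

When one of these fails, the kernel is *promoted*: it sits out the rest of the phase and escapes the penalty at the end. A useful kernel is always promoted, while suitable signs ensure that only an $e^{-\Omega(k)}$ fraction of the total weight is.

> **Algorithm 1** Shared-sketch Perceptron
>
> 1. **Input:** $U,r,\epsilon$. **Initialize:** $\pi^j=1$ for all $j$.
> 2. Start a phase: set $\theta^j,S^j,\Gamma^j$ to zero and make every kernel active.
> 3. **for** $i=1,\dots,n$ **do**
>    - Set $w^j=\pi^je^{\kappa P^j}v^j$ for active $j$, and $w^j=0$ otherwise.
>    - Predict with $\bar w$ until some $(x,y)$ receives a prediction $\hat y\neq y$.
>    - Set $z_i^j=(\phi^j(x,y)-\phi^j(x,\hat y))/\sqrt2$ and choose $\sigma_i$.
>    - Update the active kernels, and promote those that violate (4).
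> 4. Multiply $\pi^j$ by $\rho$ for every kernel that is still active, and go to 2.

Since $v^j=\sum_i(1+\sigma_i\cdot c^j)z_i^j$, the algorithm has rank at most $k+1\le r$.

**Theorem 2.** *Let $F\ge3$, $U\ge1$, $r\ge1$ and $\epsilon\in(0,1/2]$. There is a deterministic rule for choosing the signs such that, on every sequence and for every single-kernel comparator of norm at most $U$, the rank-$r$ learner above makes at most*

$$\frac{L}{(1-\epsilon)^2}+\frac{CU^2}{\epsilon^2}\Big(1+\frac{\ln F}{\min\{r,U\}}\Big) \tag{5}$$

*mistakes. Here $C$ is an absolute constant.*

*Proof.* See Appendix A.3. □

Together, the two theorems determine the minimax rate.

**Corollary 1.** *Let $M\ge2$, $r\ge1$, $U\ge10$ and $F\ge U^4$. In the worst case over sets of $F$ kernels, the optimal mistake bound of deterministic rank-$r$ learners on $U$-separable sequences is $\Theta\big(U^2+U^2\ln F/\min\{r,U\}\big)$.*

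The improvement over (2) persists when a few kernels are needed together.

**Corollary 2.** *Under the hypotheses of Theorem 2, for every integer $s\ge1$ there is a deterministic rank-$r$ learner that satisfies (5), with $2C$ in place of $C$ and $2s\ln F$ in place of $\ln F$, for every $\bar u$ that uses at most $s$ kernels and has $\|\bar u\|_{2,1}\le U$.*

Both corollaries are proved in Appendix A.4.

### 4.1. Implementation

Algorithm 1 stores at most $n$ examples. Problem (3) and the tests (4) involve only the Gram matrices of the vectors $z_i^j$, so arbitrary Mercer kernels can be used. Given the signs and the kernel values, an update takes time $F\cdot\mathrm{poly}(n)$.

The deterministic sign rule comes from backward induction, and we do not claim that it is efficient. Uniformly random signs give (5) in expectation. This holds even against an adversary who sees the current weights, with $L$ read as a sure upper bound on the comparator's loss.

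## 5. Conclusion

For $U\ge10$ and $F\ge U^4$, no deterministic learner with shared dual coefficients improves the separable bound of OM-2 by more than a constant factor. Additional sets of coefficients do improve it, at the rate given by Corollary 1. We have not determined the optimal rate for all $F<U^4$, or the optimal dependence on $s$ in Corollary 2.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.

[2] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11, 1994.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 34(3), 2005.

[4] C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *Proc. ICML*, 2010.

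[5] C. Cortes, M. Mohri, and A. Rostamizadeh. Ensembles of kernel predictors. In *Proc. UAI*, 2011.

[6] S. C. H. Hoi, R. Jin, P. Zhao, and T. Yang. Online multiple kernel classification. *Machine Learning*, 90, 2013.

[7] L. Jie, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi. OM-2: An online multi-class multi-kernel learning algorithm. Technical Report Idiap-RR-06-2010, 2010.

[8] R. Jin, S. C. H. Hoi, and T. Yang. Online multiple kernel learning: Algorithms and mistake bounds. In *Proc. ALT*, 2010.

[9] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[10] J. Kivinen, M. K. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97, 1997.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

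[12] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *Proc. NIPS*, 2016.

[13] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99, 2015.

[14] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *Proc. NIPS*, 2016.

[15] M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. COLT*, 2005.

## A. Appendix

### A.1. Two lemmas for the lower bound

Under the hypotheses of Theorem 1, put

$$\gamma=1/U,\quad d=2r+2,\quad\vartheta=80r\gamma,\quad\delta=\min\{1,9\vartheta\},\quad H=F^{1/8}.$$

Then $T=\lfloor\ln H/(12\gamma\delta)\rfloor\le U^2\ln F$ and $\vartheta\ge20d\gamma$. We take $F_0$ large enough that $\ln H\ge1$ and $T\ge1$.

Let $\mu$ be the uniform distribution on the unit sphere $\mathbb S$ of $\mathbb R^d$, and fix $m\in\mathbb S$. We view $\Xi\in\mathbb S^t$ as a $d\times t$ matrix. For a subspace $V\subseteq\mathbb R^t$, define

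$$D(\Xi,V)=\operatorname{dist}(m,\Xi V)\le1,\qquad f(D)=\frac{\vartheta}{\max\{\vartheta,D^2\}} .$$

For $t=0$ we have $D=1$.

**Lemma 1.** *For each $0\le t<T$ there is a family $\mathcal G_t$ of measurable functions $g:\mathbb S^t\to[0,1]$ such that:*

- *$\ln|\mathcal G_t|=O(U^2\ln^2F)$, and $\int g\,d\mu^t\le\delta$ for every $g\in\mathcal G_t$;*
- *for every $V$ with $\dim V\le r$, some $g\in\mathcal G_t$ satisfies $f(D(\Xi,V))\le g(\Xi)$ for all $\Xi$.*

*Proof.* If $\delta=1$ or $t=0$, take the constant function $\delta$. Otherwise $\delta=9\vartheta<1$, so $d\le U$ and $rT\le U^2\ln F$. Enlarging $V$ can only increase $f(D)$, so we may assume $\dim V=l:=\min\{r,t\}$.

*The family.* The space $V$ is the range of a matrix $B\in[-1,1]^{t\times l}$ that has $l$ rows forming an identity matrix. To see this, multiply any basis matrix by the inverse of an $l\times l$ submatrix of largest absolute determinant, and use Cramer's rule.

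Let $\eta=\vartheta/d^2$ and $N=\lceil2T^2/(\eta\sqrt\vartheta)\rceil=F^{O(1)}$. Round the entries of $B$ to the nearest multiples of $1/N$, obtaining $B'$. The identity rows are preserved. There are at most $(2N+1)^{rT}$ possible matrices $B'$, which gives the claimed size. For every $\Xi$,

$$\|\Xi(B-B')\|\le\sqrt t\,\sqrt{tl}/N\le\eta\sqrt\vartheta/2 .$$

Let $D'$ be the distance from $m$ to the range of $\Xi B'$, and let $s_{\min}$ denote the least singular value. Define

$$g(\Xi)=\begin{cases}\min\{1,4f(D')\}&\text{if }s_{\min}(\Xi B')\ge\eta,\\ 1&\text{otherwise.}\end{cases}$$

*Domination.* Since $f\le1$, only the first case needs an argument. There $s_{\min}(\Xi B)\ge\eta/2$. The projection of $m$ on $\Xi V$ is therefore $\Xi Ba$ for some $a$ with $\|a\|\le2/\eta$. It follows that $D'\le D+\sqrt\vartheta$, and hence $f(D)\le4f(D')$.

*The integral.* Let $\Xi\sim\mu^t$. The law of $\Xi B'$ is invariant under rotations of $\mathbb R^d$. So the law of $D'$ is unchanged if we replace $m$ by an independent uniform unit vector. The squared distance from such a vector to an $r$-dimensional subspace has law $\mathrm{Beta}(\frac{d-r}2,\frac r2)$. Consequently

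$$\mathbb E\,(D')^{-2}\le\frac{d-2}{d-r-2}=2,\qquad\text{and so}\qquad\mathbb E\,4f(D')\le8\vartheta.$$

Because of the identity rows, each column of $\Xi B'$ contains as a summand a column $\xi$ of $\Xi$ that enters no other column. Condition on all of $\Xi$ except $\xi$, and project on a unit vector orthogonal to the other columns of $\Xi B'$. A coordinate of $\xi$ has density at most $\sqrt d/2$. Hence the column lies within distance $\eta\sqrt l$ of the span of the others with probability at most $\eta\sqrt{ld}$.

If $s_{\min}(\Xi B')<\eta$, this happens for at least one column. That event thus has probability at most $l\eta\sqrt{ld}\le\eta d^2=\vartheta$. Altogether $\int g\,d\mu^t\le9\vartheta$. □

The next lemma is the usual Chernoff bound, for processes that interact only through their common past.

**Lemma 2.** *Let $X_t^1,\dots,X_t^F\in[0,R]$ be adapted processes whose values at each time are conditionally independent given the past. Fix $t$ and a constant $a>0$.*

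1. *If they are submartingales with $X_0^j=a$, then $\Pr(\sum_jX_t^j\le Fa/2)\le e^{-Fa/(8R)}$.*
2. *If they are martingales with $X_0^j\le a$, then $\Pr(\sum_jX_t^j\ge2Fa)\le e^{-Fa/(3R)}$.*

*Proof.* Take $b=1/2$ in the first case and $b=2$ in the second. By conditional independence, $\prod_j(1+(b-1)X_t^j/R)$ is a nonnegative supermartingale. Since $b^x\le1+(b-1)x$ on $[0,1]$, we get $\mathbb E\,b^{\sum_jX_t^j/R}\le e^{(b-1)Fa/R}$. Markov's inequality gives both claims. □

### A.2. Proof of Theorem 1

We generate a random sequence of $T$ examples. We then show that, with positive probability, it is $U$-separable and every prediction is wrong. All labels are $2$. (For $M=2$ this is the usual normalization, since $(x,2)$ and $(-x,1)$ impose the same margin constraint.)

**The random sequence.** Each kernel has noise vectors $\xi_t^j\in\mathbb S$ and a likelihood ratio $\Lambda_t^j$, with $\Lambda_0^j=1$. It is *live* after round $t$ if $0<\Lambda_t^j<H$. Its instance $x_t^j$ is *regular* if

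$$x_t^j=\big(\gamma,\ \gamma m+\tfrac12\xi_t^j\big)\in\mathbb R\times\mathbb R^d.$$

Regular instances have norm at most $1$.

In round $t$, let $v^j$ be the class-2 block of $w_t^j$ minus its class-1 block. Given the past, we treat the kernels independently. Drop the index $j$, write $v=(a,b)\in\mathbb R\times\mathbb R^d$, and distinguish three cases.

1. *The kernel is not live.* Set $x_t=-v/\|v\|$, or $x_t=0$ if $v=0$. Draw an unused $\xi_t\sim\mu$ and keep $\Lambda_t=\Lambda_{t-1}$.
2. *It is live and $10d\gamma\|v\|^2\le\|b\|^2$.* Let $h=5d\gamma\|v\|\,b/\|b\|^2$, or $h=0$ if $v=0$. Then $\|h\|\le1/2$. Draw $\xi_t$ with density $1-h\cdot\xi$ relative to $\mu$. Use the regular instance and set $\Lambda_t=\Lambda_{t-1}/(1-h\cdot\xi_t)$.
3. *It is live and that inequality fails.* Draw $\xi_t\sim\mu$. Independently, with probability $5\gamma/2$, set $x_t=-v/\|v\|$ and $\Lambda_t=0$. Otherwise use the regular instance and set $\Lambda_t=\Lambda_{t-1}/(1-5\gamma/2)$.

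We always have $\Lambda_t\le2H$. Write $\mathbb E_{t-1}$ for expectation given the past. In all three cases, for every bounded measurable $\varphi$,

$$\mathbb E_{t-1}[\Lambda_t\varphi(\xi_t)]=\Lambda_{t-1}\int\varphi\,d\mu. \tag{6}$$

A live kernel has had only regular instances. If some kernel is live after round $T$, put $(U,0)$ in its class-2 block and zero everywhere else. This comparator gives score $1$ to class 2 and score $0$ to the other classes, so the sequence is $U$-separable.

**The probability of $T$ mistakes.** In cases 2 and 3,

$$\mathbb E_{t-1}[v\cdot x_t]\le\big(\sqrt2-\tfrac52\big)\gamma\|v\|\le-\gamma\|v\|,$$

where case 2 uses $\mathbb E_{t-1}\xi_t=-h/d$. The final bound also holds in case 1.

Let $Z=\sum_j\|v^j\|$. The score difference $\sum_jv^j\cdot x_t^j$ is at least $-Z$ and has conditional mean at most $-\gamma Z$. It is therefore nonpositive with conditional probability at least $\gamma$, and then the learner errs. Hence

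$$\Pr(\text{all $T$ predictions are wrong})\ge\gamma^T. \tag{7}$$

**The growth of the likelihood ratio.** For a live kernel, define $c_t$ by

$$\mathbb E_{t-1}[\Lambda_t\ln(\Lambda_t/\Lambda_{t-1})]=\Lambda_{t-1}c_t,$$

with $0\ln0=0$. In case 2, the inequality $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$ gives $c_t\le\|h\|^2/d$. In case 3, $c_t=-\ln(1-5\gamma/2)\le3\gamma$. Thus $c_t=0$ if $v=0$, and otherwise

$$c_t\le3\gamma\min\{1,\ 10d\gamma\|v\|^2/\|b\|^2\}.$$

We now use the rank. By (1), $v^j=\sum_{i<t}\beta_i^jx_i^j$, where $\beta_i^j=A_t(j;i,2)-A_t(j;i,1)$. The vectors $\beta^1,\dots,\beta^F$ span a space $V_t\subseteq\mathbb R^{t-1}$ of dimension at most $r$. Let $\Xi_{t-1}^j=(\xi_1^j,\dots,\xi_{t-1}^j)$ and $D_t^j=D(\Xi_{t-1}^j,V_t)$.

For a live kernel, $a=\gamma\sum_i\beta_i$ and $b=am+\frac12\Xi_{t-1}\beta$. So $\|b\|\ge|a|D_t$, which gives $D_t^2\|v\|^2\le2\|b\|^2$. Therefore

$$c_t\le3\gamma f(D_t). \tag{8}$$

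For every kernel, define

$$Y_t^j=\big|\Lambda_t^j\ln(H/\Lambda_t^j)\big|_++3\gamma\sum_{i=1}^t\Lambda_{i-1}^jf(D_i^j).$$

This is a submartingale. For a live kernel this follows from (6) and (8), and for any other kernel the first term stays zero. Moreover $Y_0^j=\ln H$ and

$$0\le Y_t^j\le H/e+6\gamma HT\le H\ln H/\delta .$$

By Lemma 2, except with probability $e^{-F\delta/(8H)}$,

$$\sum_jY_T^j>\tfrac12F\ln H. \tag{9}$$

**A bound for all coefficient spaces at once.** Fix $t<T$ and $g\in\mathcal G_t$. By (6), the processes

$$X_i^j=\Lambda_i^j\int g(\xi_1^j,\dots,\xi_i^j,\cdot)\,d\mu^{t-i},\qquad0\le i\le t,$$

are martingales in $[0,2H]$ with $X_0^j\le\delta$. By Lemma 2, except with probability $e^{-F\delta/(6H)}$,

$$\sum_j\Lambda_t^j\,g(\Xi_t^j)<2F\delta. \tag{10}$$

Suppose that (9) holds and that (10) holds for all $t$ and $g$. By Lemma 1, whichever spaces $V_t$ the learner chose, $\sum_j\Lambda_{t-1}^jf(D_t^j)<2F\delta$ in every round. If no kernel were live after round $T$, we would have

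$$\sum_jY_T^j\le6\gamma TF\delta\le\tfrac12F\ln H,$$

contrary to (9). We conclude that

$$\Pr(\text{no kernel is live after round }T)\le\Big(1+\sum_{t<T}|\mathcal G_t|\Big)e^{-F\delta/(8H)}. \tag{11}$$

**Comparing the probabilities.** We have $\delta\ge8/U$ and $U\le F^{1/4}$. So the right side of (11) is at most $\exp(O(F^{1/2}\ln^2F)-F^{5/8})$. The right side of (7) is at least $\exp(-F^{1/2}\ln^2F)$, which is larger once $F$ exceeds an absolute constant. Some outcome therefore has both $T$ mistakes and a live kernel. □

### A.3. Proof of Theorem 2

Suppose first that $k<40/\epsilon$. Then $\min\{r,U\}\le41/\epsilon$. The bound (2) is at most $(1+\epsilon)L+4eU^2\ln F/\epsilon$, which implies (5).

From now on $k\ge40/\epsilon\ge80$. Note that $k/\sqrt\lambda\le1/10$ and $\|z_i^j\|\le1$. At every mistake,

$$\sum_jw^j\cdot z_i^j\le0. \tag{12}$$

We start with the effect of one update on one kernel.

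**Lemma 3.** *Suppose that (4a) and (4b) hold and that $\|z\|\le1$. Let $\sigma$ be uniform on $\{-1,1\}^k$, and let $P'$ be the value of (3) for $\theta+z$ and $S+z\sigma^\top$. Then*

$$\mathbb E\,e^{\kappa(P'-P-10)}\le1+2\kappa\,v\cdot z .$$

*Proof.* Put $g=v\cdot z$. By (4a), $\|c\|\le1$ and $g^2\le\lambda$. The optimality condition of (3) is $S^\top v+\lambda c=0$.

Evaluate the new objective at $c+\Delta$, where $\Delta=-g\sigma/\lambda$. The vector in its first term is $v+S\Delta+\alpha z$, with $\alpha=1+\sigma\cdot c-kg/\lambda$. The terms $2v\cdot S\Delta$ and $2\lambda c\cdot\Delta$ cancel, and so

$$\begin{aligned}P'-P&\le2\alpha g+kg^2/\lambda+\|S\Delta+\alpha z\|^2\\&\le2g-16\kappa g^2+4+2g\,\sigma\cdot c+\sigma^\top Q\sigma,\end{aligned}$$

where $Q=3cc^\top+3g^2S^\top S/\lambda^2$. Here we used $k/\lambda=16\kappa$ and $3(1-kg/\lambda)^2\le4$. By (4b), $\operatorname{tr}Q\le3+4\kappa g^2$. In particular $\kappa\operatorname{tr}Q\le1/8$.

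Let $B\succeq0$ have trace at most $1/8$, and let $\zeta$ be a standard Gaussian vector. Then

$$\mathbb E\,e^{2\sigma^\top B\sigma}=\mathbb E\,e^{2\zeta^\top B^{1/2}\sigma}\le\mathbb E\,e^{2\zeta^\top B\zeta}=\det(I-4B)^{-1/2}\le e^{4\operatorname{tr}B}.$$

By Cauchy–Schwarz, $\mathbb E\,e^{b\cdot\sigma+\sigma^\top B\sigma}\le e^{\|b\|^2+2\operatorname{tr}B}$ for every vector $b$. Taking $b=2\kappa gc$ and $B=\kappa Q$ gives

$$\ln\mathbb E\,e^{\kappa(P'-P)}\le10\kappa+2\kappa g-4\kappa^2g^2 .$$

Finally $|2\kappa g|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. □

We view a phase as a game of $n$ moves. In each move an adversary picks any vectors $z_i^j$ of norm at most $1$ that satisfy (12), and the learner then picks $\sigma_i$. Let $\Pi=\sum_j\pi^j$ at the start of the phase.

**Lemma 4.** *With independent uniform signs, the expected total weight of the promoted kernels is at most $\rho^2\Pi$ against every adversary. There is also a deterministic sign rule that always keeps this weight at most $\rho^2\Pi$.*

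*Proof.* Fix a deterministic strategy of the adversary. There are finitely many sign sequences, so all vectors lie in finite-dimensional spaces. We consider the three conditions of (4) in turn.

(a) After $i$ moves let $\Phi^j=e^{\kappa(P^j-10i)}$, frozen when $j$ is promoted. By Lemma 3, the expected increase of $\sum_j\pi^j\Phi^j$ in one move is at most a positive multiple of the left side of (12). This sum is therefore a supermartingale starting at $\Pi$. A kernel that violates (4a) has $\Phi^j\ge e^{110\kappa n}\ge e^{k/18}$. Such kernels have expected total weight at most $e^{-k/18}\Pi$.

(b) One move increases $\|S\|_{\rm HS}^2$ by at most $k+2z^\top S\sigma$. While the kernel is active, the last term is conditionally centered and sub-Gaussian with variance proxy $4\|S^\top z\|^2\le40kn$. To violate (4b), these terms must sum to more than $9kn$. This has probability at most

$$\exp\Big(-\frac{(9kn)^2}{80kn^2}\Big)\le e^{-k}.$$

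(c) We use [1, Theorem 3], which states the following. Let $z_i$ be predictable vectors, let $\eta_i$ be conditionally centered and $1$-sub-Gaussian, and let $\tau$ be a stopping time. For $a>0$ put $W=aI+\sum_{i\le\tau}z_iz_i^\top$. Then, with probability at least $1-\delta'$,

$$\Big\|W^{-1/2}\sum_{i\le\tau}\eta_iz_i\Big\|^2\le\ln\det(W/a)+2\ln(1/\delta').$$

Let $\tau$ be the time of promotion, or $n$ if there is none. Take $a=n/k$, so that $\ln\det(W/a)\le k$. Apply the result with $\delta'=(5e)^{-k}$ and $\eta_i=\sigma_i\cdot\omega$, for each $\omega$ in a $\frac12$-net of the unit sphere of $\mathbb R^k$ of size at most $5^k$. Except with probability $e^{-k}$,

$$\|W^{-1/2}S\|^2\le4(3+2\ln5)k\le25k$$

at time $\tau$. This implies (4c).

The expected promoted weight is thus at most $(e^{-k/18}+2e^{-k})\Pi\le e^{-k/20}\Pi=\rho^2\Pi$.

For the second claim we argue as in [2]. The game has finite length and perfect information. By backward induction, either the learner can guarantee promoted weight at most $\rho^2\Pi$, or the adversary can force more against every sign sequence. The first claim excludes the latter. □

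**Lemma 5.** *Let $\bar u$ be supported on kernel $j$ and have norm at most $U$. If its loss on the $n$ mistakes of a complete phase is at most $(1-\epsilon)n$, then $j$ is promoted in that phase, whatever the signs.*

*Proof.* Suppose that (4) still holds at the end of the phase. Put $u=\sqrt2u^j$, $R=\sqrt2U$ and $a_i=u\cdot z_i$. Then $|a_i|\le R$ and $a_i\ge1-\ell_i$, where $\ell_i$ is the loss of $\bar u$ on the $i$-th mistake. Hence $G:=u\cdot\theta\ge\epsilon n$, and

$$u^\top\Gamma u\le R\sum_i|a_i|\le R\Big(G+2\sum_i\ell_i\Big)\le3RG/\epsilon .$$

We have $\theta=v-Sc$, with $\|v\|\le\sqrt\lambda$ and $\|c\|\le1$. Using (4c), $n\le G/\epsilon$ and $k\le R$, we obtain

$$G\le R\sqrt\lambda+\|S^\top u\|\le R\sqrt{120n}+5\sqrt{nR^2+3kRG/\epsilon}\le21R\sqrt{G/\epsilon}.$$

Thus $n\le G/\epsilon\le882U^2/\epsilon^2$, which contradicts the choice of $n$. □

It remains to count phases. Let $N$ be the number of phases started on a finite sequence. Complete the last one with zero vectors, which are legal moves. By Lemma 4, each phase multiplies the total weight by at most

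$$\rho+\rho^2\le e\rho\le\rho^{1-\epsilon},$$

where we used $k\ge40/\epsilon$.

By Lemma 5, the comparator's kernel is penalized in at most $1+L/((1-\epsilon)n)$ phases. Therefore

$$\rho^{\,1+L/((1-\epsilon)n)}\le F\rho^{(1-\epsilon)N}.$$

Taking logarithms, the number of mistakes is at most

$$nN\le\frac{L}{(1-\epsilon)^2}+2n\Big(1+\frac{40\ln F}{k}\Big).$$

Since $k\ge\min\{r,U\}/2$, this proves (5). □

With random signs and a bounded horizon, the total weight after $i$ phases, divided by $\rho^{(1-\epsilon)i}$, is a supermartingale. Optional stopping at $N$ and Jensen's inequality give the same bound for $n\,\mathbb EN$, as stated in Section 4.1.

### A.4. Proofs of the corollaries

*Proof of Corollary 1.* The upper bound is Theorem 2 with $L=0$ and $\epsilon=1/2$.

For the term $U^2$ of the lower bound, present $\lfloor U^2\rfloor$ instances that are orthonormal in every kernel, all with label 2. Their sum, placed in the class-2 block of one kernel, is a comparator with zero loss and norm at most $U$. A learner of the form (1) gives every class score zero, so it errs each time.

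If $F\ge F_0$, Theorem 1 supplies the other term. If $F<F_0$, that term is $O(U^2)$. □

*Proof of Corollary 2.* Apply Theorem 2, with norm bound $\sqrt2U$, to the $F^{2s}$ kernels $\frac1{2s}(K^{j_1}+\dots+K^{j_{2s}})$. Rewriting the predictor in terms of the base kernels multiplies its coefficient matrix on the left by a fixed matrix. The rank therefore stays at most $r$.

Given $\bar u$, the integers $\lceil s\|u^j\|/U\rceil$ sum to at most $2s$. Increase them to integers $n_j$ that sum to $2s$. The kernel $\sum_j\frac{n_j}{2s}K^j$ is in the new pool, and it represents the scores of $\bar u$ with squared norm at most

$$\sum_{j:\,u^j\ne0}\frac{2s\|u^j\|^2}{n_j}\le2U\sum_j\|u^j\|\le2U^2 .$$

The bound now follows from (5). □
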